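# Necessary and sufficient conditions for arbitrary edge perturbations of decomposable graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samplers for decomposable graphical models must decide whether a proposed change of edges leaves the graph decomposable. Existing local conditions cover single edges and moves of special shapes, such as connecting or disconnecting two complete sets. We make two contributions. First, we give necessary and sufficient conditions for an arbitrary perturbation, which may add and remove edges at the same time. They are checked in one greedy pass, with no search over junction trees or orderings. They also imply that every valid perturbation can be carried out by valid single-edge moves among its own endpoints. Second, we show that a graph on $p$ vertices can be stored in $O(p^2)$ words so that any perturbation of $f$ pairs with $k$ endpoints is decided deterministically in time $O(kf)$. This time depends neither on $p$ nor on the clique sizes. The same pass expresses the posterior ratio through at most $8f$ factors.

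## 1 Introduction

Let $Y=(Y_1,\dots,Y_p)$ be a random vector whose conditional independences are described by an undirected graph $G$. If $G$ is decomposable (chordal), the density of $Y$ is determined by its marginals on the maximal cliques and separators of $G$:

$$
q(Y)=\frac{\prod_{C}q(Y_C)}{\prod_{S}q(Y_S)}. \tag{1.1}
$$

Bayesian structure learning exploits (1.1) by running a Markov chain on decomposable graphs. The moves available to such a chain are limited by our ability to recognize which changes of edges preserve decomposability.

Single-edge moves were characterized by Frydenberg and Lauritzen (1989) and Giudici and Green (1999). Ibarra (2008) tests and performs them in time $O(p)$, and tables of size $O(p^2)$ allow a test in constant time (Deshpande et al., 2001; Mezzini, 2012). Berry et al. (2006) study the addition of several edges at one vertex, and Tursunbay kyzy (2007) the addition or removal of a complete subgraph. Green and Thomas (2013) give sufficient conditions for connecting or disconnecting two complete sets.

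The closest work is Elmasri (2022, Theorems 4.2 and 4.3). It states necessary and sufficient conditions for those two moves, through the existence of a suitable junction tree and ordered partition. For a general perturbation one can test the new graph from scratch by maximum cardinality search, in time linear in the size of the whole graph (Tarjan and Yannakakis, 1984). Thonmay and Morse (2026) study the stability of that search under edge changes, without a worst-case speedup. We know of no earlier test for general perturbations whose query time depends only on the perturbation.

Our first contribution (Sec. 3) removes all restrictions on the shape of the move. A mixed perturbation cannot simply be examined one edge at a time, because it can be valid when none of its edges can be changed alone. We show that this obstruction is confined to the endpoints of the changed pairs. Theorem 3.2 turns this fact into an exact criterion. We also give closed-form conditions for the two moves of Elmasri (2022), which correct the necessity statements made there.

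Our second contribution (Sec. 4) evaluates the criterion in time $O(k)$ per changed pair, after preprocessing. This is the bound Ibarra's algorithm would give if the graph consisted of the $k$ endpoints alone. The longer proofs are in the Supplementary Material (SM).

## 2 Decomposable graphs and junction trees

The standard facts in this section can be found in Lauritzen (1996) and Blair and Peyton (1993).

Graphs are finite and simple. We write $H[X]$ for an induced subgraph and identify a pair $e=uv$ with the set $\{u,v\}$. The set of common neighbors of $u$ and $v$ is $N_H(e)$. A *hole* is a chordless cycle of length at least four, and a graph is *decomposable* if it has no hole. Decomposability is preserved by taking induced subgraphs, by contracting edges, and by gluing two graphs along a complete set.

A vertex is *simplicial* if its neighbors form a complete set. A decomposable graph is either complete or has two nonadjacent simplicial vertices. It also has a *perfect elimination ordering*, in which the later neighbors of every vertex form a complete set.

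Consider a tree $T$ whose *nodes* carry sets of vertices, called *bags*. Let $T_X$ be the subgraph induced by the nodes whose bags contain $X$. The tree has the *junction property* if $T_v$ is connected for every vertex $v$. The *separator* of a tree edge is the intersection of its two bags, and $a\sim b$ is the path between nodes $a$ and $b$.

A *junction tree* of $H$ is a tree with the junction property whose bags are complete in $H$ and cover its vertices and edges. It is *reduced* if its bags are the maximal cliques, each occurring once. A graph is decomposable if and only if it has a junction tree. Decomposability can be tested in linear time, and a reduced junction tree and a perfect elimination ordering can be found within the same bound. Pairwise intersecting subtrees of a tree share a node (the *Helly property*), so every complete set lies in a bag.

Call an edge $e$ of $H$ *removable* if $N_H(e)$ is complete. Call a non-edge $e=uv$ *addable* if every path from $u$ to $v$ meets $N_H(e)$.

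**Lemma 2.1** (Rose et al., 1976; Frydenberg and Lauritzen, 1989; Giudici and Green, 1999). *Let $H$ be decomposable.*

*(a) For an edge $e$, the graph $H-e$ is decomposable if and only if $e$ is removable.*

*(b) For a non-edge $e$, the graph $H+e$ is decomposable if and only if $e$ is addable.*

*(c) If $H^-\ne H$ is a decomposable spanning subgraph of $H$, then some edge of $H$ outside $H^-$ is removable.*

We will often exchange one part of a tree for another.

**Lemma 2.2.** *Let $T$ and $Q'$ have the junction property, and let $Q$ be a subtree of $T$. Suppose that the bags of $Q$ and of $Q'$ have the same union $R$, and that the separator of every edge leaving $Q$ lies in a bag of $Q'$. Replace $Q$ by $Q'$, attaching each such edge to such a bag. The result has the junction property, and all edges outside $Q$ keep their separators.*

*Proof.* A bag adjacent to $Q$ meets $R$ exactly in the separator of its edge to $Q$, so this separator is unchanged. For $v\notin R$, the subtree $T_v$ is untouched. For $v\in R$, each component of $T_v-Q$ is joined to $Q$ by an edge whose separator contains $v$. That edge now ends in the connected subtree $Q'_v$. ∎

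Contracting $Q$ to a single node with bag $R$ is a special case.

## 3 Arbitrary graph updates

Let $G=(\mathcal V,\mathcal E)$ be decomposable, with $p$ vertices. A *perturbation* is any nonempty set $F$ of pairs of vertices. Put

$$
D=F\cap\mathcal E,\qquad A=F\setminus\mathcal E,\qquad G'=G-D+A.
$$

Let $W$ be the set of endpoints of pairs in $F$, and let $k=|W|$ and $f=|F|$. Thus $k\le 2f$. The following procedure passes from $G$ to $G'$, whether or not $G'$ is decomposable.

> **Algorithm 1: Three-stage update.**
>
> 1. *Remove.* While some edge of $D$ is removable in the current graph, remove one. Call the result $G_0$, and let $D_0$ be the set of edges of $D$ that remain.
> 2. *Exchange.* Link $e,e'\in D_0$ if $e\cup e'$ is complete in $G_0$. The connected components of this relation are the *classes*. The *region* of a class $\Gamma$ is
> $$R_\Gamma=\bigcup_{e\in\Gamma}\bigl(e\cup N_{G_0}(e)\bigr).$$
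> Let $A_0$ be the set of pairs of $A$ that lie inside a region. Put $G_1=G_0-D_0+A_0$.
> 3. *Add.* Add the pairs of $A\setminus A_0$ one at a time. Always choose a remaining pair with the most common neighbors in the current graph.

By Lemma 2.1(a), $G_0$ is decomposable. The next example shows why the second stage is needed.

**Example 3.1.** Let $G$ be the cycle $123456$ with chords $13,35,15$. Let $F$ replace these chords by $24,46,26$. Then $G'$ is isomorphic to $G$, but no edge of $D$ is removable and no pair of $A$ is addable. There is one class, its region is the whole vertex set, and Stage 2 performs the entire update.

We can now state the main theorem.

**Theorem 3.2.** *Let $G$ be decomposable and let $F$ be any perturbation. Run Algorithm 1, resolving all choices arbitrarily. Then $G'$ is decomposable if and only if the following hold.*

*(I) For every $e\in D_0$, any two vertices of $N_{G_0}(e)$ that are nonadjacent in $G_0$ both lie in $W$.*

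*(II) The graph $G'[W]$ is decomposable.*

*(III) Every pair chosen in Stage 3 is addable when it is chosen.*

The proof is in SM Section S2. None of the conditions can be dropped:

- Only (I) fails when the chord is removed from a four-cycle with one chord.
- Only (II) fails when $26$ is omitted from $F$ in Example 3.1.
- Only (III) fails when the ends of a four-vertex path are joined.

Example 3.1 shows that Lemma 2.1(c) has no direct analogue for graphs that are not nested. An analogue does hold if other pairs inside $W$ may be used.

**Corollary 3.3.** *If $G'$ is decomposable, it can be reached from $G$ through decomposable graphs by at most $2k(k-1)$ single-edge moves, all on pairs inside $W$.*

Thus, for any vertex set $X$, single-edge moves inside $X$ connect all decomposable graphs that agree with $G$ on the pairs not inside $X$.

The connect and disconnect moves of Elmasri (2022) have closed-form conditions, which hold under weaker hypotheses. The connect move is the case $X=V\cup U$ of part (a) below.

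**Proposition 3.4.** *Let $G$ be decomposable.*

*(a) Making a set $X$ complete preserves decomposability if and only if, for every non-edge $e=uv\subseteq X$, the set $N_G(e)\cup(X\setminus e)$ separates $u$ from $v$ in $G$.*

*(b) Let $V,U$ be disjoint sets that induce connected subgraphs and are joined by an edge. Let $Z$ be the set of other vertices that have a neighbor in each of them. Removing all edges between $V$ and $U$ preserves decomposability if and only if $Z$ is complete.*

*Proof.* (a) A hole in the new graph contains a new edge $uv$ and no third vertex of $X$. The rest of the hole is a path in $G$ that avoids the stated set. Conversely, a shortest path avoiding that set forms a hole with $uv$.

(b) If $x,y\in Z$ are nonadjacent, contracting $V$ and $U$ in the new graph produces a hole through $x$ and $y$.

Conversely, suppose that the new graph has a hole. It has a chord in $G$, so it meets both $V$ and $U$. It therefore contains two paths from $V$ to $U$ whose interiors avoid $V\cup U$. These interiors are nonempty, disjoint and mutually nonadjacent. Contract $V$ and $U$ in $G$ to adjacent vertices $v$ and $u$. Each interior forms a cycle with the edge $vu$, and a shortest cycle through $vu$ on those vertices is a triangle. Hence each interior meets $Z$, and $Z$ is not complete. ∎

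**Example 3.5.** The conditions of Elmasri (2022) require part of $U$ to lie in a clique adjacent to $J_V$ for a connect move, or in a leaf of $J_V$ for a disconnect move. Here $J$ is some reduced junction tree. As printed, these conditions miss valid moves.

In the path $1234$, connecting $V=\{1,2\}$ to $U=\{4\}$ is valid, although the only clique adjacent to $J_V$ is $\{2,3\}$. In the graph with maximal cliques $\{1,3,5\}$, $\{1,2,3,4\}$ and $\{1,4,6\}$, disconnecting $V=\{1\}$ from $U=\{2\}$ is valid, although $2$ lies in no leaf of $J_V$. In both graphs $J$ is unique.

## 4 Local evaluation of updates

### 4.1 Query time

Removability and conditions (I) and (III) refer to the whole graph, which changes during Algorithm 1. They can nevertheless be evaluated from fixed tables. We use the standard word RAM with words of $\Theta(\log p)$ bits.

**Theorem 4.1.** *A decomposable graph $G$ can be preprocessed into $O(p^2)$ words, using $O(p^2)$ time and a constant number of products of $O(p)\times O(p)$ integer matrices. Afterwards, for any perturbation $F$, a deterministic algorithm decides whether $G'$ is decomposable in worst-case time $O(kf)$, and hence in time $O(f^2)$.*

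The proof, in SM Section S3, has two ingredients. One counter per edge of $D$ records the effect of all vertices outside $W$ on removability and on (I). A compressed junction tree with $k$ leaves is carried through the three stages and decides (III).

### 4.2 Prior and posterior probabilities

Consider a graph law of the form

$$
\pi(G)\propto\Phi(G)=\frac{\prod_C\phi(C)}{\prod_S\phi(S)},\qquad \phi>0, \tag{4.1}
$$

where the products run over the bags and separators of a junction tree. The value does not depend on the tree. Indeed, a bag contained in a neighboring bag cancels against their separator, and all reduced trees have the same multiset of separators. Under compatible strong hyper Markov parameter priors, a prior of this form gives a posterior of this form (Dawid and Lauritzen, 1993; Byrne and Dawid, 2015).

**Corollary 4.2.** *If $G'$ is decomposable, then $\pi(G')/\pi(G)$ is a product of at most $8f$ factors $\phi(X)^{\pm1}$. Each $X$ has the form $(N_G(e)\setminus W)\cup X'$ with $e\in F$ and $X'\subseteq W$. These descriptions can be listed in time $O(kf)$.*

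The target ratio in a Metropolis–Hastings step of any shape therefore needs only $O(f)$ evaluations of $\phi$.

### 4.3 Computational considerations

The next proposition explains the space, query and preprocessing bounds of Theorem 4.1.

**Proposition 4.3.** *Let $M,M'$ be $n\times n$ Boolean matrices.*

*(a) There is a decomposable graph on $2n+2$ vertices, depending only on $M$, on which any Boolean product $x^\top My$ is determined by one query with $f\le 2n+1$.*

*(b) There is a decomposable graph on $3n+1$ vertices on which each entry of the Boolean product $MM'$ is determined by one query with $f=1$.*

*Proof.* Take a complete set $c_0,\dots,c_n$ and pairwise nonadjacent vertices $r_1,\dots,r_n$. Join $r_i$ to $c_j$, for $j\ge1$, when $M_{ij}=1$.

(a) Add an isolated vertex $s$. The query joins $s$ to $c_0$, to each $r_i$ with $x_i=1$, and to each $c_j$ with $y_j=0$. If $x_iM_{ij}y_j=1$, then $s,r_i,c_j,c_0$ is a hole. If there are no such $i,j$, every $r_i$ is simplicial, and $s$ is simplicial once they are deleted. The graph is then decomposable.

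(b) Instead add vertices $s_1,\dots,s_n$, joining $s_l$ to $c_0$ and to each $c_j$ with $M'_{jl}=0$. The query adds $r_is_l$. If $M_{ij}M'_{jl}=1$ for some $j$, then $s_l,r_i,c_j,c_0$ is a hole. Otherwise $r_i$ is simplicial and the graph remains decomposable. ∎

By (a), the answers determine $M$. Any such data structure thus needs $\Omega(p^2)$ bits, so our space is optimal up to the word length. By (b), constant-time single-pair queries make preprocessing at least as hard as Boolean matrix multiplication.

Part (a) also shows that query time $O(f^{2-\varepsilon})$ would give time $O(n^{2-\varepsilon})$ per query for the online vector–matrix–vector problem of Henzinger et al. (2015). This is a reduction, and we claim no unconditional lower bound on time.

## 5 Discussion

Every decomposability-preserving perturbation consists of single-edge removals, exchanges within regions, and single-edge additions. Within a region, the vertices outside $W$ are adjacent to all other vertices. For this reason the part of the move that cannot be performed edge by edge can be checked on $W$ alone.

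Two questions remain. First, our tables describe a fixed graph. After accepting a move, a sampler must either rebuild them or express later proposals relative to the stored graph, and a faster way to update them would be useful. Second, the query time is $O(k^2)$ when $f=O(k)$ but $O(k^3)$ for dense perturbations. We do not know whether $O(k^2)$ is always attainable.

## References

Berry, A., Golumbic, M. C. and Lipshteyn, M. (2007). Recognizing chordal probe graphs and cycle-bicolorable graphs. *SIAM J. Discrete Math.* 21, 573–591.

Berry, A., Heggernes, P. and Villanger, Y. (2006). A vertex incremental approach for maintaining chordality. *Discrete Math.* 306, 318–336.

Blair, J. R. S. and Peyton, B. (1993). An introduction to chordal graphs and clique trees. In *Graph Theory and Sparse Matrix Computation*, 1–29. Springer.

Byrne, S. and Dawid, A. P. (2015). Structural Markov graph laws for Bayesian model uncertainty. *Ann. Statist.* 43, 1647–1681.

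Dawid, A. P. and Lauritzen, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. *Ann. Statist.* 21, 1272–1317.

Deshpande, A., Garofalakis, M. and Jordan, M. I. (2001). Efficient stepwise selection in decomposable models. In *Proc. UAI*.

Elmasri, M. (2022). Parallel sampling of decomposable graphs using Markov chain on junction trees. arXiv:2209.02008. Numbering follows the version dated January 2, 2024.

Frydenberg, M. and Lauritzen, S. L. (1989). Decomposition of maximum likelihood in mixed graphical interaction models. *Biometrika* 76, 539–555.

Giudici, P. and Green, P. J. (1999). Decomposable graphical Gaussian model determination. *Biometrika* 86, 785–801.

Green, P. J. and Thomas, A. (2013). Sampling decomposable graphs using a Markov chain on junction trees. *Biometrika* 100, 91–110.

Henzinger, M., Krinninger, S., Nanongkai, D. and Saranurak, T. (2015). Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In *Proc. STOC*. arXiv:1511.06773.

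Ibarra, L. (2008). Fully dynamic algorithms for chordal graphs and split graphs. *ACM Trans. Algorithms* 4, Article 40.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Lekkerkerker, C. G. and Boland, J. C. (1962). Representation of a finite graph by a set of intervals on the real line. *Fund. Math.* 51, 45–64.

Mezzini, M. (2012). Fully dynamic algorithm for chordal graphs with $O(1)$ query-time and $O(n^2)$ update-time. *Theoret. Comput. Sci.* 445, 82–92.

Rose, D. J., Tarjan, R. E. and Lueker, G. S. (1976). Algorithmic aspects of vertex elimination on graphs. *SIAM J. Comput.* 5, 266–283.

Sleator, D. D. and Tarjan, R. E. (1983). A data structure for dynamic trees. *J. Comput. System Sci.* 26, 362–391.

Tarjan, R. E. (1985). Decomposition by clique separators. *Discrete Math.* 55, 221–232.

Tarjan, R. E. and Yannakakis, M. (1984). Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM J. Comput.* 13, 566–579.

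Thonmay, M. T. I. and Morse, G. (2026). How rigid is maximum cardinality search? Stability and locality of MCS orderings under edge updates, verified in Lean. arXiv:2611.18369.

Tursunbay kyzy, Y. (2007). A fully dynamic algorithm for recognizing and representing chordal graphs. In *Perspectives of Systems Informatics*. Springer.

# Supplementary material

## S1 Table of notations

| Symbol | Description |
|---|---|
| $N_H(e)$ | Common neighbors in $H$ of the two vertices of $e$ |
| $T_X$ | Subtree of nodes whose bags contain $X$ |
| $D$, $A$, $W$ | Removed edges, added edges, and their endpoints |
| $G_0$, $G_1$ | Graphs after Stages 1 and 2 |
| $D_0$ | Edges of $D$ present in $G_0$ |
| $\Gamma$, $R$ | A class and its region |
| $F_R$, $W_R$ | Pairs of $D_0\cup A$ inside $R$, and their endpoints |

## S2 Proof of Theorem 3.2 and Corollary 3.3

### S2.1 Three lemmas

The first lemma justifies the choice made in Stage 3.

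**Lemma S1.** *Let $H\subsetneq H'$ be decomposable graphs on the same vertex set. Among the edges of $H'$ outside $H$, let $e=uv$ maximize $|N_H(e)|$. Then $e$ is addable to $H$.*

*Proof.* Suppose not, and let $u=x_0,\dots,x_r=v$ be a shortest path in $H-N_H(e)$. It is chordless, and $r\ge3$. Each $s\in N_H(e)$ is adjacent in $H$ to every $x_i$. Otherwise two successive neighbors of $s$ along the path would bound a subpath that forms a hole with $s$.

The graph $H'[\{x_0,\dots,x_r\}]$ is complete or has two nonadjacent simplicial vertices. Since $uv$ is one of its edges, it has a simplicial vertex $x_i$ with $0<i<r$. Then $e'=x_{i-1}x_{i+1}$ is an edge of $H'$ outside $H$, and $N_H(e')\supseteq N_H(e)\cup\{x_i\}$. This contradicts the choice of $e$. ∎

The second lemma is the central step. It uses the component argument of Lekkerkerker and Boland (1962), which also appears in the study of chordal probe graphs (Berry et al., 2007).

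**Lemma S2.** *Let $H,H'$ be decomposable graphs on the same vertex set that differ only on pairs inside $X$. Suppose that no edge of $H$ outside $H'$ is removable in $H$. Then, for every such edge $e$, any two vertices of $N_H(e)$ that are nonadjacent in $H$ both lie in $X$.*

*Proof.* Suppose that $x,y\in N_H(e)$ are nonadjacent and $x\notin X$. Let $B$ be the graph of edges common to $H$ and $H'$. The vertex $x$ has the same neighbors in all three graphs.

Delete $x$ and its neighbors from $B$, and let $Q$ be the vertex set of the component containing $y$. Let $S$ be the set of vertices outside $Q$ that have a $B$-neighbor in $Q$. Every vertex of $S$ is adjacent to $x$.

We claim that $S$ is complete in $B$. Distinct $a,b\in S$ are joined in $B$ by a path with interior in $Q$. If they were nonadjacent in $H$, a shortest path between them in $H[Q\cup\{a,b\}]$ would form a hole with $x$. The same argument applies in $H'$. Hence $ab$ is an edge of $B$.

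Obtain $H^-$ from $H$ by deleting all edges from $Q$ to vertices outside $Q\cup S$. It is the union of $H[Q\cup S]$ and $H-Q$, glued along the complete set $S$, so it is decomposable. It also contains $B$. If $H^-\ne H$, Lemma 2.1(c) gives a removable edge of $H$ outside $B$, contrary to the hypothesis. Thus $H^-=H$.

Both ends of $e$ are adjacent to $x$, so they are outside $Q$. They are adjacent in $H=H^-$ to $y\in Q$, so they lie in $S$. Then $e$ is an edge of $B$, a contradiction. ∎

The third lemma describes the regions. They play the role of the pieces in a decomposition by clique separators (Tarjan, 1985). For a region $R$, let $F_R$ be the set of pairs of $D_0\cup A$ inside $R$, and let $W_R$ be the set of their endpoints.

**Lemma S3.** *Let $T$ be a junction tree of $G_0$. For a class $\Gamma$ with region $R$, put $T_\Gamma=\bigcup_{e\in\Gamma}T_e$.*

*(a) The $T_\Gamma$ are pairwise disjoint subtrees, and $T_\Gamma$ is a junction tree of $G_0[R]$. The edges of $D_0$ inside $R$ are exactly those of $\Gamma$.*

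*(b) The separator of an edge leaving $T_\Gamma$ is complete in both $G_0$ and $G'$. The sets $F_R$ of different classes are disjoint.*

*(c) Let $X$ contain the ends of all edges of $\Gamma$. Suppose that, for every $e\in\Gamma$, all non-edges of $G_0$ inside $N_{G_0}(e)$ lie inside $X$. Then $R\setminus X=N_{G_0}(e)\setminus X$ for every $e\in\Gamma$, and each vertex of this set is adjacent in $G_0$ to the rest of $R$.*

*(d) If $G'[R]$ is decomposable, each vertex of $R\setminus W_R$ is adjacent to the rest of $R$ in both $G_0$ and $G'$.*

*Proof.* (a) Every complete set lies in a bag. Hence $T_e$ and $T_{e'}$ meet exactly when $e\cup e'$ is complete, and the bags of $T_e$ have union $e\cup N_{G_0}(e)$. So the $T_\Gamma$ are disjoint subtrees, and the bags of $T_\Gamma$ have union $R$.

If $uv$ is an edge of $G_0[R]$, then $T_u$, $T_v$ and $T_\Gamma$ meet pairwise. By the Helly property, a bag of $T_\Gamma$ contains $uv$. If also $uv\in D_0$, disjointness gives $uv\in\Gamma$.

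(b) A tree edge whose separator contains some $e\in D_0$ has both ends in $T_e$, so it cannot leave $T_\Gamma$. The separator of a leaving edge is therefore complete in $G_0-D_0\subseteq G'$. The intersection of the regions of two classes lies in such a separator, and so contains no pair of $D_0\cup A$.

(c) Let $e\in\Gamma$ and $x\in N_{G_0}(e)\setminus X$. Then $x$ is adjacent to the rest of $e\cup N_{G_0}(e)$. If $e'$ is linked to $e$, this set contains $e'$, and $x\notin e'$. Hence $x\in N_{G_0}(e')$. Following links through $\Gamma$ proves both claims.

(d) Apply Lemma S2 to $G_0[R]$ and $G'[R]$ with $X=W_R$. By (a), the edges of the first graph outside the second are those of $\Gamma$. None is removable in $G_0[R]$, because none is removable in $G_0$ and their common neighbors lie in $R$. Thus (c) applies with $X=W_R$. The two graphs agree at every vertex of $R\setminus W_R$. ∎

### S2.2 Theorem 3.2

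We first show that (I) and (II) imply that $G_1$ is decomposable.

Let $R$ be a region. By (I) and Lemma S3(c), each vertex of $R\setminus W$ is adjacent to the rest of $R$ in $G_0$, and hence in $G'$. Such a vertex lies on no hole of $G'[R]$. By (II), $G'[R]$ is decomposable. Moreover $G_1[R]=G'[R]$, by the definition of $A_0$.

Take a junction tree of $G_0$ and replace each $T_\Gamma$ in turn by a junction tree of $G'[R_\Gamma]$. Lemmas S3(b) and 2.2 show that this is possible and preserves the junction property. The bags that were not replaced contain no edge of $D_0$, so all bags are complete in $G_1$. An edge of $G_1$ inside a region lies in a new bag. Any other edge of $G_1$ belongs to $G_0$ and lies in a bag that was not replaced. We have obtained a junction tree of $G_1$.

- *Sufficiency.* Under (I) and (II), $G_1$ is decomposable. By (III) and Lemma 2.1(b), every step of Stage 3 preserves decomposability. The last graph is $G'$.
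- *Necessity.* Let $G'$ be decomposable. Then (II) is immediate, and (I) is Lemma S2 with $H=G_0$, $H'=G'$ and $X=W$. Hence $G_1$ is a decomposable spanning subgraph of $G'$. Lemmas S1 and 2.1(b) give (III) by induction on the steps of Stage 3. ∎

### S2.3 Corollary 3.3

Obtain $G^+$ from $G_0$ by making every region complete. Contracting each $T_\Gamma$ gives a junction tree of $G^+$. By (I) and Lemma S3(c), all the new edges lie inside $W$. Thus

$$
G\supseteq G_0\subseteq G^+\supseteq G_1\subseteq G'
$$

are decomposable graphs that differ only inside $W$. By repeated use of Lemma 2.1(c), each of the four nested pairs is joined by at most $\binom k2$ valid single-edge moves inside $W$. ∎

## S3 Proof of Theorem 4.1 and Corollary 4.2

We simulate Algorithm 1 and reject as soon as a condition of Theorem 3.2 fails. The current graph is denoted by $H$, and the *trace* of a set is its intersection with $W$. Since $k\le2f$, any step that takes time $O(k^2)$ is within the bound.

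### S3.1 Tables

Take a reduced junction tree of $G$. For each vertex $v$, attach a leaf $\ell_v$ with bag $\{v\}$ to a node containing $v$. Call the resulting tree $J$. It has at most $2p$ nodes. Let $z_H(e)$ be the number of nonadjacent pairs in $N_H(e)$. We store:

- the adjacency matrix of $G$, the number $|N_G(e)|$ for each pair $e$, and $z_G(e)$ for each edge $e$;
- the node $\rho_v(a)$ of $J_v$ nearest to $a$, for each vertex $v$ and node $a$;
- the smallest separator size $\mu(a,b)$ on $a\sim b$, for distinct nodes $a,b$;
- preorder numbers and all lowest common ancestors, for a fixed root.

The last three items take $O(p)$ traversals of $J$. The numbers $|N_G(e)|$ are entries of the squared adjacency matrix.

In a junction tree of $H$, each complete set lies in exactly one more bag than separators. Counting the complete four-vertex sets that contain an edge $e$ gives

$$
z_H(e)=\binom{|N_H(e)|}{2}-\sum_{C\supseteq e}\binom{|C|-2}{2}+\sum_{S\supseteq e}\binom{|S|-2}{2}, \tag{S.1}
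$$

where $C$ runs over bags and $S$ over separators. Each sum is an entry of a product $B\Lambda B^\top$, with $B$ an incidence matrix and $\Lambda$ diagonal. This proves the preprocessing and space bounds. Queries do not modify the tables.

### S3.2 A compressed junction tree

During a query we follow a tree $T$ with the junction property, initially $J$. The leaves $\ell_w$ with $w\in W$ are its *terminals*. Every operation below keeps $\ell_w$ a leaf whose bag and separator are $\{w\}$.

We represent only the *skeleton*, the smallest subtree of $T$ containing the terminals. Cutting it at its nodes of degree at least three gives fewer than $2k$ paths, called *branches*. Each branch is a sequence of *pieces* of two kinds:

- An *explicit piece* is one tree edge, stored with the size and trace of its separator. Traces are arrays of length $k$.
- An *inherited piece* is a path with the same sequence of separators as a path $a\sim b$ of $J$. It is stored as $(a,b)$.

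No operation changes the separator of a surviving edge, so these records remain valid.

The smallest separator size of an inherited piece is $\mu(a,b)$. Its longest initial run of edges whose separators contain $w$ is $a\sim\rho_w(b)$ if $\rho_w(a)=a$, and is empty otherwise. Applying this twice handles two vertices. Thus, from either end of any piece, we can find and cut off the initial run containing one or two given vertices of $W$ in constant time.

The two end pieces of a branch are kept separately. The other pieces are kept in a balanced search tree with subtree minima, a standard representation of paths (cf. Sleator and Tarjan, 1983). We check below that a query creates $O(f)=O(k^2)$ pieces. Cutting a branch, joining two branches or deleting an end piece therefore costs $O(\log k)$. Shortening an end piece, or reading the smallest separator size of a branch, costs $O(1)$.

Initially each branch is one inherited piece. The branching nodes are among the lowest common ancestors of terminals that are consecutive in preorder, so the skeleton is built in time $O(k^2)$.

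An update may leave a subtree larger than the skeleton, or branch ends of degree two. Before each contraction or addition we *tidy* the representation. That is, we repeatedly discard branches that end in a nonterminal leaf, and we join branches at nodes of degree two. There are $O(k)$ branches at all times.

We need the following operations. The removal and addition rules are versions of those of Giudici and Green (1999) and Ibarra (2008).

**Locating.** Given distinct $u,v\in W$, we find the last node of $T_u$ on $\ell_u\sim\ell_v$. The edges of this path whose separators contain $u$ form a nonempty proper initial segment. Scan the branches of the path, use binary search in the branch where the segment ends, and cut there. This takes time $O(k)$.

**Contraction.** Given $e=uv\subseteq W$ with $T_e$ nonempty, we contract $T_e$ to one node. Locate the last node $a$ of $T_u$ on $\ell_u\sim\ell_v$. By the Helly property, $T_e$ meets this path. Since $T_v$ meets the path in a final segment, $a\in T_e$.

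On each branch at $a$, contract the initial run of edges whose separators contain $e$. If this exhausts a branch, merge its far end into $a$ and examine the other branches at that end. The intersection of $T_e$ with the skeleton is connected, so all of it is found. Each branch is examined once. The cost is $O(k)$, plus $O(\log k)$ for each piece that disappears.

**Removal.** Let $T$ be a junction tree of $H$, let $e=uv\subseteq W$ be removable, and put $S=N_H(e)$. Contract $T_e$ to a node with bag $S\cup e$. Replace this node by two adjacent nodes with bags $S\cup\{u\}$ and $S\cup\{v\}$.

No remaining separator contains both $u$ and $v$. Attach an edge to the second node if its separator contains $v$, and to the first otherwise. By Lemma 2.2, this gives a junction tree of $H-e$. Given $|S|$ and the trace of $S$, the replacement creates one explicit piece and takes time $O(k)$.

**Substitution.** Suppose that (I) and (II) hold, and let $\Gamma$ be a class with region $R$. Contracting $T_e$ for each $e\in\Gamma$ turns $T_\Gamma$ into one node with bag $R$. We replace this node by the following tree.

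Put $K=R\setminus W_R$. Order $W_R$ by a fixed perfect elimination ordering of $G'[W]$, and let $L(x)$ be the set of later neighbors of $x$ in $G'[W_R]$. Take a root with bag $K$, and for each $x\in W_R$ a node with bag $K\cup\{x\}\cup L(x)$. Its parent is the node of the first vertex of $L(x)$, or the root if $L(x)$ is empty.

Since $L(x)$ is complete, the separator to the parent is $K\cup L(x)$, and the junction property follows. By Lemma S3(d), this is a junction tree of $G'[R]$. A complete set of $G'[R]$ lies in the bag of its first vertex in $W_R$, or in the root if it has no such vertex. By Lemma S3(b), this rule tells us where to attach each edge leaving the contracted node.

Given $|R|$ and the trace of $R$, the replacement creates $|W_R|$ explicit pieces and takes time $O(k|W_R|)$. By Lemma S3(a), the subtrees of the other classes are unaffected. After all classes are treated, $T$ is a junction tree of $G_1$, as shown in Section S2.2.

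**Addition.** Let $T$ be a junction tree of $H$, let $e=uv\subseteq W$ be a non-edge, and put $S=N_H(e)$. Locate the last node $a$ of $T_u$ and the first node $b$ of $T_v$ on $\ell_u\sim\ell_v$. Every edge of $a\sim b$ separates $T_u$ from $T_v$, so its separator contains $S$.

We claim that $e$ is addable if and only if one of these separators has size $|S|$. If one does, it equals $S$, and $S$ separates $u$ from $v$ in $H$. If none does, choose a vertex outside $S$ from each separator in turn. Successive choices share a bag, the first shares a bag with $u$, and the last shares a bag with $v$. This gives a walk from $u$ to $v$ that avoids $S$, proving the claim. The test needs only the minima of $O(k)$ branches.

If $e$ is addable, delete an edge of $a\sim b$ whose separator is $S$. Join a new node with bag $S\cup e$ to $a$ and to $b$. Only the subtrees of vertices in $S$ were cut, and the new node reconnects them. It also extends $T_u$ and $T_v$. We obtain a junction tree of $H+e$.

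In the representation, discard the whole branch containing the deleted edge, since its remaining parts lead to no terminal. Create two explicit pieces, with separators $S\cup\{u\}$ and $S\cup\{v\}$. Given $|S|$ and the trace of $S$, this takes time $O(k)$.

**Total cost.** A query performs at most one contraction per edge of $D$ and at most one addition per pair of $A$. By Lemma S3(b),

$$
\sum_R|W_R|\le2\sum_R|F_R|\le2f.
$$

So $O(f)$ pieces and branches are created in all. Each piece disappears at most once, and each join reduces the number of branches. The logarithmic charges therefore sum to $O(f\log k)$, and all the other charges sum to $O(kf)$.

### S3.3 Running the three stages

It remains to choose the moves, to check (I) and (II), and to supply the sizes and traces used above.

Number the vertices of $W$ and maintain the adjacency matrix of $H[W]$. For each $e\in F$, compute

$$
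m(e)=|N_G(e)\setminus W|
$$

from the tables in time $O(k)$. The set $N_H(e)\setminus W$ never changes, so

$$
|N_H(e)|=m(e)+|N_H(e)\cap W|.
$$

We maintain the last count for all $e\in F$. Changing one edge affects only the pairs that meet it, so this costs $O(k)$ per change. The trace of $N_H(e)$ can be read in time $O(k)$.

**Stage 1.** Maintain a reduced junction tree of $H[W]$, with its bags stored as arrays and with the sizes of its bags and separators. It has at most $k$ nodes. To remove $uv$, split the unique maximal clique $C$ containing it into $C\setminus\{u\}$ and $C\setminus\{v\}$, as in the removal operation. If a new bag equals one of its separators, merge it into the corresponding neighbor. This takes time $O(k)$.

For each remaining $e\in D$, let $h(e)$ be the number of nonadjacent pairs in $N_H(e)$ that have a member outside $W$. Initially

$$
h(e)=z_G(e)-z_{G[W]}(e),
$$

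and (S.1) gives the second term in time $O(k)$. If $C'$ is any maximal clique of $H[W]$ containing $e$, then

$$
e\text{ is removable in }H
\iff h(e)=0\ \text{ and }\ |N_H(e)\cap W|=|C'|-2. \tag{S.2}
$$

Indeed, the second equality says that $N_H(e)\cap W$ is complete. A removable edge thus lies in exactly one maximal clique of $H[W]$. Each maximal clique keeps a list of the removable edges of $D$ that it contains. The lists are initialized in time $O(kf)$, and a nonempty list is found in time $O(k)$.

Suppose that $uv$ is removed from the maximal clique $C$ of $H[W]$. Discard the list of $C$. There are three cases for a remaining edge $e\in D$.

- If $e\not\subseteq C$, neither $N_H(e)$ nor the edges within it change. Its counter and list entry remain correct.
- If $e\subseteq C\setminus\{u,v\}$, then $u$ and $v$ become nonadjacent members of $N_H(e)$. So $e$ is not removable, and $h(e)$ is unchanged.
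- Otherwise, up to symmetry, $e=ux$ with $x\in C\setminus\{u,v\}$, and $v$ leaves $N_H(e)$. Since $N_H(uv)$ is complete and contains $x$, the neighbors of $v$ in $N_H(e)\setminus W$ are exactly the vertices of $N_H(uv)\setminus W$. Hence $h(e)$ decreases by $m(e)-m(uv)$. Test (S.2) with the maximal clique that now holds $C\setminus\{v\}$, and append $e$ to its list if the test succeeds.

Only the last case requires work. It concerns at most $2k$ edges and takes constant time for each. Stage 1 therefore costs $O(kf)$.

**Stage 2.** Condition (I) says that $h(e)=0$ for every $e\in D_0$. Condition (II) is tested, and a perfect elimination ordering of $G'[W]$ is found, in time $O(k^2)$.

Two edges of $D_0$ are linked exactly when they lie in a common maximal clique of $G_0[W]$. The classes are therefore found from the incidence graph between $D_0$ and these cliques, in time $O(kf)$. Each clique is incident with at most one class, so there are at most $k$ classes.

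The trace of a region $R$ is the union of the cliques incident with its class $\Gamma$. By Lemma S3(c),

$$
|R|=|R\cap W|+m(e)\qquad\text{for any }e\in\Gamma.
$$

One scan of $F$ per class finds $F_R$ and $W_R$. We then perform the substitutions, and update the adjacency matrix and the counts. The total time is $O(kf)$.

**Stage 3.** For each $w\in W$, record a remaining pair at $w$ with the most common neighbors. Scanning these records finds the next pair $uv$ in time $O(k)$. The addition operation tests (III) for this pair and updates the tree.

After $uv$ is added, recompute the records of $u$ and $v$. At any other vertex $x$, only the counts of $xu$ and $xv$ can change, and they can only increase. The record of $x$ is thus updated in constant time. Stage 3 costs $O(kf)$.

By Theorem 3.2, the algorithm accepts exactly when $G'$ is decomposable. This proves Theorem 4.1. ∎

### S3.4 Corollary 4.2

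The addition operation shows that adding $e=uv$, with $S=N_H(e)$, multiplies $\Phi$ by

$$
\frac{\phi(S\cup e)\,\phi(S)}{\phi(S\cup\{u\})\,\phi(S\cup\{v\})}.
$$

Removing $e$ multiplies $\Phi$ by the reciprocal. Each pair treated in Stage 1 or Stage 3 thus contributes four factors.

By Lemmas 2.2 and S3(a), substitution in a region $R$ multiplies $\Phi$ by $\Phi(G'[R])/\Phi(G_0[R])$. By Lemma S3(d), the tree constructed for $G'[R]$ can also be constructed for $G_0[R]$, using a perfect elimination ordering of $G_0[W]$. In either tree the root bag cancels against the separator of the last vertex, which leaves $2|W_R|-1$ factors. The region therefore contributes fewer than $4|W_R|\le8|F_R|$ factors.

The sets $F_R$ partition the pairs treated in Stage 2, so there are at most $8f$ factors in all. Every set that occurs agrees outside $W$ with $N_G(e)$ for some $e\in F$. For regions this follows from Lemma S3(c). Each trace is written down in time $O(k)$. ∎
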